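# Duality and the Linear Memory-Rate Tradeoff of Coded Caching: The $N=K$ Case with $M\le 1/(K-2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear coded caching with $K\ge3$ files and $K$ users. When the users request distinct files, transposing the placement matrix exchanges files with users and gives an exact duality between the cache sizes $M$ and $1/M$. Using this duality, we determine the worst-case *linear* memory-rate trade-off for $M\le 1/(K-2)$, for every $K$ and over every finite field. The case $K=3$ gives a computer-free proof of the theorem of Cao and Xu. We also construct $N-2$ coded schemes for all $K\ge N\ge3$, each strictly better than the Gómez-Vilardebó scheme. Finally, for $N=K$ and $1/(K-1)<M<1/(K-2)$, we show that an optimal linear scheme must transmit information about files that nobody requested.

## I. Introduction

In the coded caching problem of Maddah-Ali and Niesen [1], the optimal memory-rate trade-off under coded placement is known in few cases. For three files and three users, Cao and Xu [2] determined it among linear codes. They found the corner point $(3/5,3/2)$ by brute-force search, and two non-Shannon bounds by linear programming with common information. They also observed that one of their delivery messages involves a file that no user wants. Their work leaves three questions. Where does this point come from? What is the answer for more users? Is the unrequested file really needed?

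Our starting observation is that, for distinct demands, the Cao–Xu point is the transpose of the large-cache point $(5/3,1/2)$ of Vijith Kumar, Rai and Jacob [3]. Likewise, their non-Shannon bound $10M+6R\ge15$ is the transpose of the Shannon-type bound $3M+6R\ge8$. Both facts are instances of a duality that holds for every $K$.

For the converse, we use this duality to pass to large caches, where we prove a new rank inequality by counting linear relations among the kernels of the caches. For the achievability, we build schemes from the exterior algebra on $N$ vectors whose sum is zero. The two parts match for $N=K$ and $M\le1/(K-2)$. On the same interval, we also determine the linear trade-off when the server may use only the requested files.

All of our converses are restricted to linear codes. For $K\ge4$ we do not determine the whole trade-off curve.

## II. System Model and Existing Results

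### A. System Model

Fix a finite field $\mathbb F$. There are $N$ files and $K$ users. File $n$ is a vector in $W_n=\mathbb F^f$. The library is a vector in $V=W_1\oplus\dots\oplus W_N$, and $\pi_n$ is the projection onto $W_n$.

**Definition 1.** A *linear $(f,m,r)$ scheme* consists of linear caching maps $G_k:V\to Z_k=\mathbb F^m$ for $k\in[K]$, and linear delivery maps $X_d:V\to\mathbb F^r$ for $d\in[N]^K$. For all $k$ and $d$, the pair $(G_kv,X_dv)$ must determine $\pi_{d_k}v$. The scheme achieves $(M,R)=(m/f,r/f)$.

We may assume $r\le Nf$. Write $A_k=\ker G_k$, and call a subspace $U\subseteq V$ *admissible* for $d$ if
$$U\cap A_k\subseteq\ker\pi_{d_k}\qquad\text{for all }k. \tag{1}$$
The decoding condition says exactly that $\ker X_d$ is admissible. Hence $r$ symbols suffice for the demand $d$ if and only if some admissible subspace has dimension at least $Nf-r$.

**Definition 2.** The linear trade-off $R_L^*(M)$ is the infimum of those $R$ for which $(M,R)$ lies in the closure of the set of pairs achieved by linear schemes. We also use two variants.

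- $R_P^*(M)$ is defined for $N=K$ by requiring only the demands $d$ that are permutations.
- $R^*_{\rm loc}(M)$ is defined by requiring all demands to be served with *local delivery*. This means $W_n\subseteq\ker X_d$ for every file $n$ not requested in $d$.

For $N=K$ we have $R_P^*\le R_L^*\le R_{\rm loc}^*$. All three functions are convex by memory sharing.

### B. Existing Results

For $K\ge N$, Gómez-Vilardebó [4] achieves the pairs
$$\left(\frac N{Kt},\;N-\frac{N(N+1)}{K(t+1)}\right),\qquad t=1,\dots,N. \tag{2}$$
The case $t=N$ is due to Chen, Fan and Letaief [5]. For $N=K$, memory sharing among these points and $(0,N)$ is optimal for $M\le1/(K-1)$ [4], [6]. To our knowledge, for $K\ge4$ this range had not been extended, even for linear codes.

For $N=K=3$, Tian [7] gives the Shannon-type outer bound and Cao and Xu [2] give $R_L^*$. Friedman and Tootooni [8] study this case by linear algebra. Tuninetti [9] shows that the points (2) are optimal for $N=K=3$ among *row-wise* placements, in which different users cache functions of disjoint parts of the library.

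For $N=K$ and permutation demands, the pair $(K-1-\frac1K,\frac1{K-1})$ is achievable [3], and every code satisfies $KM+K(K-1)R\ge K^2-1$ [10]. Together with [1], this settles permutation demands for $M\ge K-1-1/K$.

## III. Main Results

Throughout, let $Q=K^2-K-1$. All statements hold over every finite field.

**Theorem 1.** *For $N=K\ge3$ and $0\le M\le 1/(K-2)$,*
$$R_L^*(M)=\max\left\{K-KM,\ \ \frac{K^2-1}{K}-(K-1)M,\ \ \frac{Q\,\big(K-(K-1)M\big)}{K(K-1)},\ \ \frac{(K-2)(K^2-QM)}{(K-1)^2}\right\}. \tag{3}$$
*On this interval $R_P^*=R_L^*$.*

For $K=3$ the interval is $[0,1]$. The last two terms are then the bounds $10M+6R\ge15$ and $5M+4R\ge9$ of [2].

**Theorem 2 (Duality).** *For $N=K$, permutation demands, and every $M>0$,*
$$K-R_P^*(M)=M\,\big(K-R_P^*(1/M)\big). \tag{4}$$

Table I lists the vertices of (3) and their images under this duality.

**Table I.** Vertices of (3) and their duals.

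| $M$ | $R$ | Dual pair (permutation demands) |
|---|---|---|
| $0$ | $K$ | none |
| $1/K$ | $K-1$ | $(K,\ 0)$ |
| $1/(K-1)$ | $K-1-\frac1K$ | $(K-1,\ \frac1K)$ |
| $K/Q$ | $K-1-\frac1{K-1}$ | $(K-1-\frac1K,\ \frac1{K-1})$ |
| $1/(K-2)$ | $K-1-\frac2{K-1}$ | $(K-2,\ \frac2{K-1})$ |

The corner at $M=K/Q$ is the last member of a family.

**Theorem 3.** *Let $K\ge N\ge3$ and $1\le t\le N-2$. The pair*
$$M_t=\frac{N(N-1)}{NKt+N-1-t},\qquad R_t=N-\frac{Nt+t+1}{t+1}\,M_t \tag{5}$$
*is achieved by a linear scheme that serves all demands. It lies strictly below the lower convex envelope of the points (2). For $N=K$ it equals*
$$\left(\frac K{(K+1)t+1},\ \frac{Kt}{t+1}\right).$$

**Theorem 4.** *Let $N=K\ge3$. For $M\le1/(K-1)$ we have $R^*_{\rm loc}(M)=R_L^*(M)$. For $1/(K-1)\le M\le1/(K-2)$,*
$$R^*_{\rm loc}(M)=\frac{K^3-K^2-K-1-(K-2)(K^2-1)M}{K(K-1)}. \tag{6}$$
*In particular, $R_L^*(M)<R_{\rm loc}^*(M)$ for $1/(K-1)<M<1/(K-2)$.*

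The line (6) joins two of the points (2). Thus, in this range, the entire linear gain over [4] comes from transmitting information about unrequested files.

**Corollary 5.** *For $N=K\ge3$, permutation demands, and $K-2\le M\le K$,*
$$R_P^*(M)=\max\left\{\frac{K^2-2-KM}{(K-1)^2},\ \frac{K^2-1-KM}{K(K-1)},\ 1-\frac MK\right\}.$$
*Moreover, for $1\le t\le K-2$, the pair $\big(t+\frac{t+1}K,\frac{K-1-t}{t+1}\big)$ is linearly achievable for permutation demands.*

The corollary follows by applying (4) to Theorems 1 and 3.

**Remark 1.** For $N=K$, the corner points of [1], the points (2) and (5), and the duals of these points all lie on the hyperbola $(1+M)(1+R)=K+1$. We do not know whether a linear scheme can go below this hyperbola.

## IV. Converse

### A. Preliminaries

Suppose that there are as many files as users. In this subsection the spaces $W_n$ and $Z_k$ may have arbitrary dimensions.

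Collect the caching maps into $G:V\to Z=\bigoplus_kZ_k$, with blocks $G_{k,n}:W_n\to Z_k$. The *transposed placement* is $G^{\mathsf T}:Z^*\to V^*$. Its files are the spaces $Z_k^*$, and its user $n$ caches $\sum_kG_{k,n}^{\mathsf T}z_k\in W_n^*$.

The idea of transposing a linear code is familiar from reversibility in network coding [11] and reciprocity in interference alignment [12]. Here a single transposed placement works for all permutation demands at once.

**Lemma 6.** *Let $d$ be a bijection from users to files. The largest dimension of an admissible subspace is the same for $(G,d)$ and for $(G^{\mathsf T},d^{-1})$.*

*Proof.* Let $\mathcal D$ be the set of linear maps $D:Z\to V$ with $D(Z_k)\subseteq W_{d_k}$ for all $k$. Write $D_k$ for the restriction of $D$ to $Z_k$.

If $U$ is admissible, then by (1) there are linear maps $D_k$ with $\pi_{d_k}=D_kG_k$ on $U$. Summing over $k$ gives $U\subseteq\ker(\mathrm{Id}-DG)$. Conversely, $v=DGv$ implies $\pi_{d_k}v=D_kG_kv$, so this kernel is admissible. The largest dimension is therefore
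$$\max_{D\in\mathcal D}\ \dim\ker(\mathrm{Id}-DG).$$

The maps $G$ and $D$ restrict to mutually inverse isomorphisms between $\ker(\mathrm{Id}-DG)$ and $\ker(\mathrm{Id}-GD)$. The square matrix $\mathrm{Id}-GD$ has the same nullity as its transpose $\mathrm{Id}-D^{\mathsf T}G^{\mathsf T}$. Finally, $D^{\mathsf T}$ ranges over all maps that send each $W_{d_k}^*$ into $Z_k^*$. These maps form the set $\mathcal D$ for $(G^{\mathsf T},d^{-1})$. ∎

*Proof of Theorem 2.* By Lemma 6, an $(f,m,r)$ scheme for permutation demands yields another such scheme with
$$(f',m',r')=(m,\ f,\ Km+r-Kf). \tag{7}$$
The induced map is $(M,R)\mapsto\big(1/M,\ K-(K-R)/M\big)$. It is a continuous involution of $\{M>0,\ R\le K\}$ and is increasing in $R$. Taking closures and infima gives (4). ∎

### B. Sketch of proof

We transpose a given scheme, bound the transposed scheme, and translate the bounds back. The middle step is the following proposition, which is proved in full in Appendices A–C.

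**Proposition 7.** *Let $N=K\ge3$. Consider a linear $(f,m,r)$ scheme for permutation demands, and put $a=Kf-m$. Then*
$$a\le Kr, \tag{8}$$
$$Ka\le K(K-1)r+f, \tag{9}$$
$$Ka\le(K-1)^2r+2f. \tag{10}$$
*If the scheme arises through (7) from a scheme that serves all demands with local delivery, then also*
$$(K+1)a\le K(K-1)r+2f. \tag{11}$$

Inequality (8) is a cut-set bound [1], and (9) is the bound of [10]. Their proofs below come at no extra cost. The main work is in (10) and (11).

Now take a linear scheme achieving $(M,R)$. In units of its file size, the transposed scheme has
$$f'=M,\qquad a'=KM-1,\qquad r'=KM+R-K.$$
The inequality $r'\ge0$ and inequalities (8)–(10) become
$$\begin{aligned}
KM+R&\ge K,\\
K(K-1)M+KR&\ge K^2-1,\\
(K-1)QM+K(K-1)R&\ge KQ,\\
(K-2)QM+(K-1)^2R&\ge K^2(K-2).
\end{aligned}$$
Hence $R_P^*$, and so also $R_L^*$, is at least the right side of (3).

Under local delivery, (11) becomes
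$$(K-2)(K^2-1)M+K(K-1)R\ge K^3-K^2-K-1.$$
This is the converse for (6).

## V. Achievability

### A. Preliminaries

We use exterior powers, as has been done for regenerating codes [13]. Let $E$ be a vector space of dimension $e$. Then $\dim\Lambda^tE=\binom et$, and for $v\ne0$ the subspace $v\wedge\Lambda^{t-1}E$ has dimension $\binom{e-1}{t-1}$.

Each functional $\varphi$ on $E$ defines a linear contraction $\iota_\varphi$, which lowers the degree by one and satisfies
$$\iota_\varphi(v\wedge z)=\varphi(v)z-v\wedge\iota_\varphi z. \tag{12}$$

We treat two constructions together. In both, $K\ge N$ and $E$ is spanned by $v_1,\dots,v_N$.

- **Type I.** The $v_n$ form a basis, so $e=N$. Here $1\le t\le N$.
- **Type II.** The only relation is $v_1+\dots+v_N=0$, so $e=N-1$. Here $1\le t\le N-2$.

Type I is the placement of [4]. We include it to verify that (2) is achieved with local delivery over every field. Type II gives Theorem 3.

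### B. Design of the caches

Let $S_n=v_n\wedge\Lambda^{t-1}E$. File $n$ is a tuple $(w_{n,1},\dots,w_{n,K})$ in $W_n=S_n^K$. In Type II the last file is enlarged to
$$W_N=\{(w_1,\dots,w_K)\in(\Lambda^tE)^K:\ w_k-w_l\in S_N\text{ for all }k,l\}.$$
This adds $\binom{N-2}t$ symbols, which enter every cache. The file sizes will be equalized in Section V-D.

User $k$ stores
$$G_kw=\sum_{n=1}^Nw_{n,k}\in\Lambda^tE.$$

### C. Design of the delivery messages

**Lemma 8.** *Every demand has an admissible subspace of dimension at least*
$$\gamma=N\binom et-\binom e{t+1}.$$
*In Type I this subspace contains every unrequested file space.*

*Proof.* Let $T$ be the set of requested files, and let $s=|T|$. Put
$$\bar E=E/\operatorname{span}\{v_n:n\notin T\},$$
and denote images in $\bar E$ and its exterior powers by a bar. Fix a linear section $j:\bar E\to E$ and extend it to exterior powers.

The dimension $\bar e$ of $\bar E$ is $s$ in Type I and $s-1$ in Type II. In Type II, the only relation among the vectors $\bar v_n$, $n\in T$, is that their sum vanishes. Define
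$$\mathcal Y=\Big\{(z_n)_{n\in T}\in(\Lambda^t\bar E)^T:\ \sum_{n\in T}\bar v_n\wedge z_n=0\Big\}.$$
Since the $\bar v_n$ span $\bar E$, the map defining $\mathcal Y$ is onto $\Lambda^{t+1}\bar E$. Thus
$$\dim\mathcal Y=\gamma_s:=s\binom{\bar e}t-\binom{\bar e}{t+1}.$$

*An identity on $\mathcal Y$.* In Type I, let $\iota_c$, $c\in T$, be the contractions by the basis dual to $(\bar v_n)_{n\in T}$.

In Type II, choose $b\in T$, taking $b=N$ if $N\in T$. Let $\iota_c$, $c\in T\setminus\{b\}$, be the contractions by the basis dual to $(\bar v_n)_{n\in T\setminus\{b\}}$, and put $\iota_b=0$. Each of these dual functionals takes the value $-1$ at $\bar v_b$.

Apply (12) to the equation defining $\mathcal Y$. For all $z\in\mathcal Y$ and $c\in T$ we obtain
$$z_c=\sum_{n\in T}\bar v_n\wedge\iota_cz_n\ \ \text{(Type I)},\qquad z_c=z_b+\sum_{n\in T}\bar v_n\wedge\iota_cz_n\ \ \text{(Type II)}. \tag{13}$$
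The case $c=b$ in Type II is trivial.

*The subspace.* For $z\in\mathcal Y$, define a library $w(z)$ by
$$w_{n,k}(z)=\begin{cases}v_n\wedge j(\iota_{d_k}z_n),&n\in T,\\ 0,&n\notin T.\end{cases}$$
In Type II, we further add $j(z_b)$ to $w_{N,k}(z)$ for every $k$. The definition of $W_N$ permits this. Set
$$U=w(\mathcal Y)+\bigoplus_{n\notin T}S_n^K.$$

Let $v=w(z)+v'$ with $v'$ in the second summand. For $n\notin T$ we have $\bar S_n=0$, so (13) gives
$$\overline{G_kv}=z_{d_k}. \tag{14}$$
For $n\in T$, the file $\pi_nv$ is a linear function of $z_n$ alone. For $n=N$ in Type II, this holds because then $b=N$. Hence $G_kv=0$ implies $\pi_{d_k}v=0$, and $U$ is admissible.

*The dimension.* By (14), $v$ determines $z$. Therefore
$$\dim U=\gamma_s+(N-s)K\binom{e-1}{t-1}.$$
For $2\le s\le N$, Pascal's rule gives
$$\gamma_s-\gamma_{s-1}=s\binom{\bar e-1}{t-1}\le K\binom{e-1}{t-1}.$$
It follows that $\dim U\ge\gamma_N=\gamma$. ∎

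The server transmits the class of the library modulo $U$. Appendix D gives the smallest example.

### D. Completing the proofs

In Type I we have
$$f=K\binom{N-1}{t-1},\qquad m=\binom Nt,\qquad \frac\gamma m=\frac{t(N+1)}{t+1}.$$
With $r=Nf-\gamma$, this achieves (2) with local delivery.

*Proof of Theorem 3.* Take the direct sum of $N$ cyclically relabelled copies of Type II, so that each file is enlarged exactly once. Then
$$f=NK\binom{N-2}{t-1}+\binom{N-2}t,\qquad m=N\binom{N-1}t,\qquad \frac{Nf-r}m=\frac{Nt+t+1}{t+1}.$$
These parameters give (5).

For the comparison with (2), put $\mu=KM/N$ and $\Gamma=K(N-R)/N$. The points (2) lie at $\mu=1,\frac12,\dots,\frac1N$ on the strictly concave curve
$$\Gamma=\frac{(N+1)\mu}{1+\mu}.$$
At the point (5), the value of $\mu$ increases with $K\ge N$, so
$$\frac1{t+1}<\frac N{(N+1)t+1}\le\mu<\frac1t.$$
The middle inequality is equivalent to
$$\Gamma=\frac{Nt+t+1}{t+1}\,\mu\ \ge\ \frac{(N+1)\mu}{1+\mu}.$$
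Thus the point lies on or above the curve, at a value of $\mu$ strictly between two consecutive points of (2). It is therefore strictly above their chord, which means that its rate is strictly smaller. ∎

*Proof of Theorems 1 and 4.* The vertices in Table I are $(0,K)$, the points (2) with $t=K,K-1,K-2$, and the point (5) with $t=K-2$. Each line in (3) passes through two consecutive vertices. Memory sharing therefore meets the converse of Section IV, which proves Theorem 1.

All vertices except the one at $M=K/Q$ are achieved with local delivery. The line (6) passes through the vertices at $M=1/(K-1)$ and $M=1/(K-2)$. This gives the formulas in Theorem 4. The strict inequality follows from Theorem 3 and convexity. ∎

## Appendix

### A. Symmetry

We use the symmetrization of Tian [7]. Given a scheme, form the direct sum of its $(K!)^2$ copies obtained by relabelling the users and the files. This multiplies $f$, $m$ and $r$ by the same factor.

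Every subspace used below is obtained from the spaces $W_n$ and $A_k$ by sums, intersections, and the maps $\pi_n$ and $X_d$. Its dimension in the direct sum is the sum of the corresponding dimensions over all relabellings. We may therefore assume that these dimensions are invariant under relabelling users and files.

### B. Proof of (8)–(10)

**Interference spaces.** Let $\alpha=\dim\pi_n(A_k)$. For a permutation $d$, define
$$I_l=X_d(A_l\cap\ker\pi_{d_l}),\qquad I_S=\sum_{l\in S}I_l,\qquad I=I_{[K]}.$$
Put $u=\dim I_l$ and $\kappa=\dim I\le Ku$. By symmetry, $\alpha$, $u$ and $\kappa$ do not depend on the indices or on $d$.

For $\omega\in A_k$ we have
$$X_d\omega\in I_k\iff\pi_{d_k}\omega=0. \tag{15}$$
Indeed, suppose $X_d\omega=X_d\omega'$ with $\omega'\in A_k\cap\ker\pi_{d_k}$. Applying (1) to $\omega-\omega'$ gives $\pi_{d_k}\omega=0$. The other implication is the definition of $I_k$.

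It follows that $\dim X_d(A_k)=\alpha+u$. Also $a\le\dim A_k\le K\alpha$. Hence
$$\alpha+u\le r,\qquad a\le K\alpha, \tag{16}$$
which proves (8).

**Relation spaces.** For a set $F$ of files, let $V_F=\bigoplus_{n\in F}W_n$ and
$$\Theta_F=\Big\{(\omega_1,\dots,\omega_K):\ \omega_k\in A_k\cap V_F,\ \sum_k\omega_k=0\Big\}.$$
For $|F|=i$, write $\theta_i=\dim\Theta_F$ and $y_i=\dim(A_k\cap V_F)$. Setting one file to zero imposes at most $\alpha$ conditions on $A_k$, and $\dim V_F=if$. Therefore
$$a\le(K-i)\alpha+y_i,\qquad Ky_i\le if+\theta_i. \tag{17}$$
It remains to bound $\theta_1$ and $\theta_2$.

For $S\subseteq[K]\setminus\{k\}$, define
$$P_{k,n}(S)=(A_k\cap W_n)\cap\sum_{l\in S}(A_l\cap W_n),\qquad \rho_{|S|}=\dim P_{k,n}(S).$$
Abbreviate $P_{k,n}=P_{k,n}([K]\setminus\{k\})$ and $\rho=\rho_{K-1}$. Filtering $\Theta_{\{n\}}$ by the position of the last nonzero entry gives
$$\theta_1=\sum_{j=0}^{K-1}\rho_j. \tag{18}$$

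Suppose that $d_k=n$. Then $A_l\cap W_n\subseteq\ker\pi_{d_l}$ for all $l\ne k$, so
$$X_d\big(P_{k,n}(S)\big)\subseteq I_S. \tag{19}$$
By (15), the map $x\mapsto X_dx+I_k$ is injective on $A_k\cap W_n$. Together with (19), this yields
$$\rho_j\le ju. \tag{20}$$
Thus $\theta_1\le\binom K2u$. Using (17) with $i=1$, and then (16), we get
$$Ka\le K(K-1)\alpha+\tbinom K2u+f\le K(K-1)r+f.$$
This is (9).

For (10) we need two finer estimates, in which $\rho$ appears with opposite signs.

**Lemma 9.** $2\theta_1\le K\rho+(K-2)(Ku-\kappa)$.

*Proof.* Let $d_k=n$, and partition $[K]\setminus\{k\}$ into sets $S$ and $S'$ with $|S|=j$. By (15) and (19), the space $P_{k,n}(S)\cap P_{k,n}(S')$ embeds in
$$\big(I_{S\cup\{k\}}\cap I_{S'\cup\{k\}}\big)/I_k.$$
The two intersected spaces have sum $I$. So this quotient has dimension at most
$$(j+1)u+(K-j)u-\kappa-u=Ku-\kappa.$$
Both $P_{k,n}(S)$ and $P_{k,n}(S')$ lie in $P_{k,n}$. Hence
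$$\rho_j+\rho_{K-1-j}\le\rho+Ku-\kappa.$$
For $j=0$ and $j=K-1$, the left side equals $\rho$. Summing over $j=0,\dots,K-1$ and using (18) proves the lemma. ∎

**Lemma 10.** $\theta_2\le2\theta_1+(\alpha-\rho)+(K-1)(\kappa-u-\rho)$.

*Proof.* We impose linear conditions on $\omega\in\Theta_{\{1,2\}}$ that force $\omega\in\Theta_{\{1\}}\oplus\Theta_{\{2\}}$, and we count these conditions.

First require $\pi_2\omega_K\in P_{K,2}$. Since $P_{K,2}\subseteq\pi_2(A_K)$, this costs at most $\alpha-\rho$ conditions. Now $\pi_2\omega_K$ lies in $A_K$, and hence so does $\pi_1\omega_K$.

Next fix $k<K$, and choose a permutation $d$ with $d_k=1$ and $d_K=2$. For this demand:

- If $l\ne k,K$, then $\pi_{d_l}\omega_l=0$, so $X_d\omega_l\in I_l$.
- Since $\pi_1\omega_K\in A_K\cap\ker\pi_2$, we have $X_d\pi_1\omega_K\in I_K$.
- By (19), $X_d\pi_2\omega_K\in I$.

Because $\sum_l\omega_l=0$, it follows that $X_d\omega_k\in I$. Hence $\pi_1\omega_k$ lies in
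$$T_k=\pi_1\big(A_k\cap X_d^{-1}(I)\big).$$
By (15), $T_k$ embeds in $I/I_k$, so $\dim T_k\le\kappa-u$. By (19), $P_{k,1}\subseteq T_k$. Requiring $\pi_1\omega_k\in P_{k,1}$ therefore costs at most $\kappa-u-\rho$ further conditions.

Impose this requirement for each $k<K$. Then, for every $k\in[K]$, one of the two file components of $\omega_k$ lies in $A_k$, and hence both do. Thus $\omega\in\Theta_{\{1\}}\oplus\Theta_{\{2\}}$, which has dimension $2\theta_1$. ∎

When we combine the two lemmas, $\rho$ cancels:
$$\theta_2\le\alpha+\kappa+(K^2-3K+1)u\le\alpha+(K-1)^2u.$$
Using (17) with $i=2$, and then (16), we conclude that
$$Ka\le K(K-2)\alpha+2f+\theta_2\le(K-1)^2(\alpha+u)+2f\le(K-1)^2r+2f.$$
This proves (10).

### C. Proof of (11)

Let the original local scheme have placement $G$ and parameters $(f_0,m_0,r_0)$. In the next three paragraphs, primes mark the file spaces and cache kernels of its transpose. The parameters $(f,m,r)$ of the transpose satisfy
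$$a-r=(K-1)f_0-r_0.$$

Fix original files $h\ne l$ and original users $n\ne j$. Choose a demand in which file $h$ is not requested, the users other than $n$ request distinct files, and user $j$ requests file $l$. The kernel $U$ of its delivery contains $W_h$.

Consider the reduced placement with $K-1$ files and $K-1$ users given by the induced maps
$$V/W_h\longrightarrow Z_k/G_k(W_h),\qquad k\ne n.$$
The subspace $U/W_h$ has dimension at least $a-r$, and it is admissible for this placement. Indeed, if $v\in U$ and $G_kv=G_kw$ with $w\in W_h$, then $v-w\in U\cap\ker G_k$, so $\pi_{d_k}v=0$.

The transpose of the reduced placement has file spaces $\ker G_{k,h}^{\mathsf T}=A'_h\cap W'_k$ for $k\ne n$. Its caching maps are restrictions of those of $G^{\mathsf T}$. By Lemma 6, it has an admissible subspace of dimension at least $a-r$ for a demand in which user $l$ requests file $j$. By (1), that subspace meets $A'_h\cap A'_l\cap W'_j$ only in zero. Therefore
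$$a-r\le\sum_{k\ne n}\dim(A'_h\cap W'_k)-\dim(A'_h\cap A'_l\cap W'_j).$$

This holds for all choices of the indices, so it survives symmetrization of the transposed scheme. In the notation of Appendix B, it reads
$$a-r\le(K-1)y_1-\rho_1.$$
On the other hand, (17), (18) and (20) give
$$Ky_1\le f+\rho_1+\big(\tbinom K2-1\big)u,\qquad a\le(K-1)\alpha+y_1.$$
Add these three inequalities and multiply by two:
$$4a\le2f+2r+2(K-1)\alpha+(K^2-K-2)u.$$
Finally add $(K-3)a\le K(K-3)\alpha$, which follows from (16). We obtain
$$(K+1)a\le2f+2r+(K^2-K-2)(\alpha+u)\le2f+K(K-1)r.$$
This proves (11) and completes the proof of Proposition 7. ∎

### D. The scheme for the corner point $(3/5,3/2)$

Take $N=K=3$, $t=1$ and $\mathbb F=\mathrm{GF}(2)$. One copy of Type II has the files
$$\mathsf A=(a_1,a_2,a_3),\qquad \mathsf B=(b_1,b_2,b_3),\qquad \mathsf C=(c_1,c_2,c_3,y).$$
User $k$ stores the two bits $a_k+c_k+y$ and $b_k+c_k$. Table II shows the five-bit deliveries of Lemma 8 for two demands.

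**Table II.** Two delivery messages.

| Demand | Message |
|---|---|
| $\mathsf{ABC}$ | $a_3,\ \ b_3,\ \ c_2,\ \ c_1+y,\ \ a_2+b_1+y$ |
| $\mathsf{ABB}$ | $a_2,\ \ a_3,\ \ b_2,\ \ b_3,\ \ b_1+y$ |

For $\mathsf{ABB}$, user $k$ adds its two cached bits to get $a_k+b_k+y$. User 1 then obtains $a_1$. Users 2 and 3 obtain $y$, and hence $b_1$. The bit $y$ belongs to the unrequested file.

Three cyclically relabelled copies give $(f,m,r)=(10,6,15)$. These are the parameters found by search in [2].
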